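# How Far to Look: The Working Set of an Agent That Chooses Its Own Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Refresh scheduling usually starts from a fixed working set and a scheduler that ignores what the copies say. An agent can instead use what it has read to decide where to look next, among arbitrarily many sources. We determine how much this freedom is worth. Sources are independent, take at most $A$ values with arbitrary probabilities, and are redrawn unobserved with probability at least $p$ per slot. The agent makes $B$ visits per slot, and $b=B/p$. For every task with one correct answer, we identify a fixed set of

$$A^{O\left(B+\sqrt{b\ln(1/\delta)}\right)}$$

sources outside which no policy gains more than $\delta$ in accuracy, for $e^{-b}\le\delta\le1/2$. The set is chosen by an explicit relevance weight, and its size does not depend on the number of sources. When $pB\le1$, the exponent is optimal up to an absolute constant, jointly in $A$, $b$ and $\delta$. The same expression then gives the worst-case budget a content-blind scheduler needs to match the agent. The square root arises because changes are hidden: with change notifications, the exponent is at least linear in $b$. The main tool is an exponential-moment inequality for the orthogonal expansion of any answer that an adaptive agent can produce.

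## 1 Introduction

An agent quoting a delivery date may read a region, a contract type and a carrier status, and only then learn which warehouse record matters. When one of the first three records changes, a different warehouse becomes relevant. The agent needs few sources at any moment, but over time it may need very many.

Anonymous (2027) study refresh scheduling over a given working set, with additive staleness costs and a scheduler outside the agent. They leave open the case in which the agent selects its own visits, as well as the calibration of relevance weights to a task. We ask whether a fixed working set is still a valid model for such an agent, and how large the set must be.

A natural estimate counts lookups. The agent makes $b=B/p$ visits during the mean lifetime of a copy, and $b$ adaptive lookups can lead to any of about $A^b$ records. We show that the answer is $A^{\Theta(\sqrt b)}$.

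A simple case suggests why. Suppose that $n$ copies jointly select a record. Only $B$ copies can share an age, so their ages add up to roughly $n^2/(2B)$ or more. Once $n$ is much larger than $\sqrt b$, one of them has probably changed. This calculation does not cover general agents, which can encode a selection redundantly, recheck only the copies whose values make them critical, or exploit rare values that carry a great deal of information. Our result covers all such strategies.

The paper has four results.

- We bound the exponential moments of the interactions on which an agent's answer depends. The bound holds for every adaptive policy and every content distribution (Section 3).
- We construct a working set from the task alone that serves all policies at once. For fixed parameters, it yields a near-optimal policy from $O(N\log N)$ evaluations of the task, where $N$ is the number of sources (Section 4).
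- We prove a matching lower bound. It also determines the worst-case gap between content-aware and content-blind scheduling (Section 5).
- We show that the square root disappears when changes are announced (Section 5).

## 2 A model of self-directed refresh

**Sources and copies.** There are $N$ independent sources. Source $i$ has content $X_i(t)$ in slot $t\in\mathbb Z$. It is a stationary Markov chain whose law $\mu_i$ has finite support. Write $\mu=\bigotimes_i\mu_i$.

**Assumption 1 (Hidden resets).** *In each slot, independently with probability $p\in(0,1)$, source $i$ is reset to a new draw from $\mu_i$. Otherwise it moves according to an arbitrary kernel that preserves $\mu_i$.*

**Assumption 2 (Finite contents).** *Each source takes at most $A\ge2$ values.*

There is no lower bound on the probability of a value. Put $q=1-p$ and $b=B/p$. Assumption 1 includes sources that are redrawn at unequal rates $p_i\ge p$, such as the supplier records of Anonymous (2027, Appendix I). It remains true when $p$ is lowered.

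**Visits and observations.** The agent starts in slot $0$ without copies and visits at most $B$ sources per slot. Some steps of a source, including all resets, are marked as changes. A visit returns the current content and a bit saying whether a change occurred since the previous visit. A first visit returns the bit $1$.

A policy chooses each slot's visits from its earlier observations and private randomness. It is *content-blind* if its visits depend only on time, randomness and change bits. Age-based index policies and their rate-learning versions are content-blind.

**Task.** After the visits of a slot, an independent question $\theta$ is drawn from a fixed distribution. Using everything it has observed, the agent gives an answer $y$ from a finite set $\mathcal Y$. It earns $v_y(\theta,X(t))\in[0,1]$, which may depend on all sources in any way.

Let $\sigma\ge1$ bound the Euclidean norm $|v(\theta,x)|$ of the reward vector. One can always take $\sigma=\sqrt{|\mathcal Y|}$. An *exact-match* task rewards a single correct answer and has $\sigma=1$, however many answers there are.

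**Objective.** Let $\mathrm{Acc}_t(\pi)$ be the expected reward of policy $\pi$ in slot $t$. Its long-run accuracy is $\limsup_T T^{-1}\sum_{t<T}\mathrm{Acc}_t(\pi)$. We write $\mathrm{OPT}$ for the supremum over all policies with budget $B$.

**Working sets.** For a set $J$ of sources, the *confined policy* $\pi^J$ runs $\pi$ but replaces each source outside $J$ by an independent private simulation. It makes real visits only to $J$ and respects the same budget.

**What a history reveals.** Fix a slot $t$. Let $s_i\le t$ be the last visit to source $i$ and $h_i=t-s_i$ its age, with $h_i=\infty$ if there was no visit. Let $\mathcal H$ contain the policy's randomness, the earlier questions, and the entire trajectory of each source through $s_i$. It includes everything the agent has seen before the current question.

**Proposition 1.** *Given $\mathcal H$, the sources are independent, and each has its usual conditional law given its own trajectory through $s_i$. The conditional law $\nu_i$ of $X_i(t)$ satisfies $\sum_z|\nu_i(z)-\mu_i(z)|\le2q^{h_i}$. The numbers $\varphi_i\triangleq\mathbb E\,q^{h_i}$ satisfy $\sum_i\varphi_i\le b$.*

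## 3 The reach of an answer

For a fixed question, represent the answer by its indicator vector $a\in\mathbb R^{\mathcal Y}$. More generally, let $a$ be any $\mathcal H$-measurable vector with $|a|\le1$. Its *profile* is

$$u(x)\triangleq\mathbb E[a\mid X(t)=x].\tag{1}$$

The expected reward for this question is $\mathbb E\langle u(X),v(\theta,X)\rangle$, where $X\sim\mu$. The profile therefore determines performance.

Let $\mathsf E_i$ average a function over coordinate $i$, and put $\mathsf D_i=I-\mathsf E_i$. The orthogonal, or Efron–Stein, decomposition is

$$u=\sum_Su_S,\qquad u_S=\prod_{i\in S}\mathsf D_i\prod_{i\notin S}\mathsf E_i\,u$$

(O'Donnell, 2014, Section 8.3). The component $u_S$ depends only on $x_S$ and describes the interaction among the sources in $S$.

**Theorem 1 (Exponential moments of an answer).** *Under Assumption 1, let $\xi_i$ be a positive function of the content of source $i$. Suppose a random variable $\Xi$ stochastically dominates every $\xi_i(X_i)$. For every policy, slot and profile,*

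$$\sum_S\mathbb E\Big[|u_S(X)|^2\,e^{\sum_{i\in S}\xi_i(X_i)}\Big]\le\exp\left(\frac{16\,\mathbb E\big[e^{\Xi}(B\Xi+b\Xi^2)\big]}{\mathbb E\,e^{-\Xi}}\right).\tag{2}$$

*Proof sketch.* We amplify the deviation of each posterior $\nu_i$ from $\mu_i$, which produces a signed measure. We compare it with a positive measure in which recent resets have been partly suppressed. Here a reset counts as recent if it lies within about $2\xi_i/p$ slots of the present. The comparison costs a factor of about $e^{O(\Xi)}$ for each visit in that window, and there are about $B+2b\Xi$ such visits. Appendix A.2 gives the proof. □

Define the *description length* of an interaction by

$$\ell(S,x)\triangleq\sum_{i\in S}\Big(6+\ln\frac1{\mu_i(x_i)}\Big).\tag{3}$$

**Corollary 1 (Answers have short descriptions).** *Under Assumptions 1–2, let $0<L\le b$ and*

$$k\triangleq\Big\lceil(6+\ln A)\big(50B+20\sqrt{bL}\big)\Big\rceil.\tag{4}$$

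*Every profile satisfies $\sum_S\mathbb E\big[|u_S(X)|^2\,\mathbf 1\{\ell(S,X)>k\}\big]\le e^{-2L}$.*

**Remark 1 (Rare values).** Taking $\xi_i$ constant shows that answers involve interactions of order $O(B+\sqrt b)$, whatever the alphabets. This alone does not limit the information in an interaction, because one rare value can carry a lot of it. Rare values also appear rarely, so the agent is slow to notice when they are suppressed. Letting $\xi_i$ depend on the value captures both effects.

## 4 Choosing the working set

Fix $\delta\in(0,1)$ and put $L=\ln(2\sigma/\delta)$. We assume $L\le b$, lowering $p$ if necessary. Take $k$ from (4) and set

$$M\triangleq\big\lceil120\,k^2b^3e^{k+4L}\big\rceil=A^{O(B+\sqrt{bL})}.\tag{5}$$

The constant in the exponent is absolute.

**Relevance against a stale background.** Draw $X\sim\mu$. Obtain $X'$ by redrawing each coordinate other than $i$ independently with probability $1/k$. Obtain $X''$ from $X'$ by also redrawing coordinate $i$. The relevance weight of source $i$ is

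$$g_i\triangleq\mathbb E\big\langle v(\theta,X),\,v(\theta,X')-v(\theta,X'')\big\rangle.\tag{6}$$

For an exact-match task, this is the accuracy lost by making copy $i$ stale when a fraction $1/k$ of the other copies is already stale. It is a stable influence in the sense of O'Donnell (2014, Section 2.4). It does not require the individual change rates.

**Theorem 2 (Working-set theorem).** *Under Assumptions 1–2,*

$$\big|\mathrm{Acc}_t(\pi)-\mathrm{Acc}_t(\pi^J)\big|\le\delta\tag{7}$$

*in each of the following cases.*

*(a) The task is fixed, and $J$ contains every source with $g_i>k\sigma^2/M$. Then (7) holds for all policies and all slots.*

*(b) The visiting rule and the slot are fixed, and $J$ contains every source with $\varphi_i>b/M$. Then (7) holds for all answer rules and all tasks with $|v|\le\sigma$.*

*Fewer than $M$ sources exceed the threshold in either case.*

*Proof sketch.* Confinement deletes the components $u_S$ with $S\not\subseteq J$. Corollary 1 disposes of long descriptions. A fourth-moment inequality shows that the short descriptions involving source $i$ have squared mass at most $4e^{k/2}\varphi_i^{3/2}$. The exponent $3/2$ and the bound $\sum_i\varphi_i\le b$ let us sum over any number of omitted sources. Appendices A.4–A.5 give the proof. □

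In particular, the $M$ sources of largest weight form a valid working set for every agent. The agent can invent the results of all other lookups and lose at most $\delta$.

**Remark 2 (The background noise is needed).** Let the sources be fair bits. With probability $2/3$ ask for the parity of sources $2,\dots,N$, and otherwise ask for source $1$. Without background noise, (6) gives weight $1/6$ to source $1$ and $1/3$ to each other source. For $N\ge M+2$, the top $M$ sources then support accuracy only $1/2$. Visiting source $1$ alone gives $2/3$.

### 4.1 From a working set to scheduling guarantees

**Corollary 2 (Content-blind scheduling).** *For every task, a content-blind policy with budget $M$ can match any given policy with budget $B$ to within $\delta$ in every slot.*

*Proof.* Visit all of the set $J$ from Theorem 2(a) in every slot. These observations determine everything that $\pi^J$ would have observed, so the answer rule can run $\pi^J$ internally. □

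**Corollary 3 (Planning against all policies).** *Fix $B,p,A,|\mathcal Y|$ and $\delta$. Given the source laws, samples of questions and black-box access to $v$, a randomized algorithm uses $O(N\log N)$ evaluations of $v$ and time polynomial in $N$. With probability at least $0.9$, it returns a policy with budget $B$ and long-run accuracy at least $\mathrm{OPT}-\delta$.*

Appendix A.6 gives the algorithm.

## 5 Matching lower bounds

Consider all systems satisfying Assumptions 1–2, of any size, and all exact-match tasks. Let $M_*$ be the least working-set size that always lets confined policies come within $\delta$ of $\mathrm{OPT}$. Let $B_*$ be the least budget that always lets content-blind policies do so.

**Theorem 3 (The value of choosing one's own visits).** *There are absolute constants $C$ and $b_0$ such that, if $pB\le1$, $b\ge b_0$ and $e^{-b/10^4}\le\delta\le1/8$, then*

$$A^{\frac1{40}\sqrt{b\ln(1/\delta)}}\ \le\ M_*,\,B_*\ \le\ A^{C\sqrt{b\ln(1/\delta)}}.\tag{8}$$

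*Proof sketch.* Section 4 gives the upper bounds. For the lower bounds, $n$ address sources select one of $A^n$ binary records, and the task is to report that record. An agent that alternates between the address and the selected record has advantage $e^{-O(1+n^2/b)}$ over guessing. A small working set or a content-blind scheduler rarely holds the selected record. Appendix A.7 gives the proof. □

**Proposition 2 (Announced changes).** *Let $B=1$, and suppose the agent is told at the start of each slot which sources changed. For some exact-match task, coming within $1/8$ of the optimal accuracy requires a working set of at least $A^{\lfloor b/4\rfloor}/4$ sources.*

The expected number of fresh copies in this example is still at most $b$. Counting fresh copies therefore cannot prove Theorem 2.

## 6 Related work

**Freshness metrics and refresh scheduling.** Crawl scheduling assigns visits to a given collection under additive costs (Cho & Garcia-Molina, 2003; Azar et al., 2018). Later work learns the rates (Upadhyay et al., 2020) or uses external change signals (Busa-Fekete et al., 2025). We take the hard slot budget, the change-bit feedback and the redrawn records from Anonymous (2027). In these models, a source's relevance does not depend on the contents of other sources.

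**Remote inference and evolving data.** Shisher et al. (2025) and Zhang et al. (2025) allow a loss that depends jointly on several ages, with scheduling based on age. The exact algorithm of Zhang et al. has complexity exponential in the number of sources. Sun et al. (2020) compare signal-aware and signal-independent sampling of one Wiener process. Anagnostopoulos et al. (2011) study sorting and selection when the input changes between queries. To our knowledge, no earlier result bounds the advantage of content-aware refresh for general tasks.

**Influences and juntas.** Friedgut (1998) approximates a Boolean function by one whose number of variables is exponential in the total influence. Our proof of Theorem 2 follows his outline of truncation followed by hypercontractivity. Applied directly here, that outline gives an exponent linear in $b$ and a dependence on the smallest probability of a value. For strongly biased inputs, small total influence does not imply approximation by few variables (see Hatami, 2012). Theorem 1 removes both obstacles.

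Lemma 1 adapts the usual inductive proof of Bonami's inequality (O'Donnell, 2014, Section 9.1). Keevash et al. (2024) develop related inequalities for biased inputs. Schramm and Steif (2010) bound Fourier weight through query algorithms on a static input. The address function is a classical example (Nisan & Szegedy, 1994).

## 7 Scope and limitations

**Source dynamics and questions.** The proofs use independent sources with a common lower bound on the reset probability. Questions arrive after the visits. If a question is known in advance, the theorem applies to each question separately, and the working set can depend on it.

**Scope of the guarantees.** The upper bound holds for every budget, while the matching lower bound assumes $pB\le1$. We do not determine the constant in the exponent. Our constants are large, and the running time in Corollary 3 grows very quickly in the fixed parameters. The results describe what is possible in the worst case and do not supply a practical scheduler.

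## 8 Conclusion

An agent that chooses its own visits still has a fixed working set, which can be selected by relevance weights computed from the task. When $pB\le1$, hidden changes make its worst-case size $A^{\Theta(\sqrt{b\ln(1/\delta)})}$, however many sources are available. The same quantity is the worst-case budget that a scheduler needs if it ignores content.

## A Proofs

Throughout, $\|w\|_r=(\mathbb E|w(X)|^r)^{1/r}$ with $X\sim\mu$.

### A.1 Proof of Proposition 1

Fix the policy's randomness, the earlier questions, and a sequence of visit sets for slots $0,\dots,t$ with last visits $s_i$. Each decision is a function of earlier feedback. By induction over slots, the trajectories through the times $s_i$ determine whether the policy produces this sequence. Given those trajectories, conditioning on the sequence therefore adds no information. Independence of the sources gives the first claim.

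With probability $1-q^{h_i}$, source $i$ is reset after $s_i$, and its current content then has law $\mu_i$. This gives the bound on $\nu_i$. At most $B$ sources have any given finite age, so $\sum_iq^{h_i}\le B\sum_{h\ge0}q^h=b$. ■

We record a consequence. Put $d_i(z)=\nu_i(z)/\mu_i(z)-1$, which has mean zero under $\mu_i$. By Bayes' rule,

$$u(x)=\mathbb E\Big[a\prod_i\big(1+d_i(x_i)\big)\Big],\qquad u_S(x)=\mathbb E\Big[a\prod_{i\in S}d_i(x_i)\Big].\tag{9}$$

### A.2 Proof of Theorem 1

**Step 1. The left side is bounded by the norm of an amplified profile.** Put

$$r_i(z)=e^{-\xi_i(z)},\qquad\bar r_i=\mathbb E\,r_i(X_i)\le1,\qquad\mu_i'=r_i\mu_i/\bar r_i,\qquad\mu'=\textstyle\bigotimes_i\mu_i'.$$

Define

$$G(x)=\sum_S\frac{u_S(x)}{\prod_{i\in S}r_i(x_i)}=\mathbb E\Big[a\prod_i\Big(1+\frac{d_i(x_i)}{r_i(x_i)}\Big)\Big].$$

Each $d_i/r_i$ has mean zero under $\mu_i'$, so the summands are orthogonal under $\mu'$. Hence

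$$\mathbb E_{\mu'}|G|^2=\sum_S\mathbb E\Big[|u_S(X)|^2\prod_{i\in S}\frac1{r_i(X_i)\,\bar r_i}\Big],$$

which is at least the left side of (2). Moreover,

$$\mu'(x)G(x)=\mathbb E\Big[a\prod_iQ_i(x_i)\Big],\qquad Q_i\triangleq\frac{\nu_i-(1-r_i)\mu_i}{\bar r_i}.\tag{10}$$

The entries of $Q_i$ sum to one and may be negative.

**Step 2. Suppressing recent resets gives a positive comparison measure.** Generate the resets of each source by a Poisson process of rate $\lambda=-\ln q\ge p$. The step into slot $s$ is a reset when $(s-1,s]$ contains a point. Include the points up to time $s$ in the trajectory through $s$. Proposition 1 and (9) are unchanged.

Let $\zeta_i$ be the time from the last point to $t$. It is exponential with rate $\lambda$ and independent of $X_i(t)$. Define

$$\mathcal R_i=\{\lambda\zeta_i<2\xi_i(X_i(t))\}.$$

Dropping the index $i$, put

$$\alpha(z)=\mathbb P(X(t)=z,\mathcal R\mid\mathcal H),\qquad\beta(z)=\mathbb E\,\alpha(z)=(1-r(z)^2)\mu(z),\qquad c(z)=\frac{r(z)}{2(1+r(z))}.$$

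The comparison measure is

$$Q'\triangleq\frac{(\nu-\alpha)+c\,(\alpha+\beta)}{\bar r}.$$

We have $\nu\ge\alpha$ and $(1-r)\mu=(1-2c)\beta$. Therefore

$$Q'\ge\frac{c\,(\alpha+\beta)}{\bar r}>0,\qquad Q-Q'=\frac{(1-c)(\alpha-\beta)}{\bar r}.\tag{11}$$

In particular, $\mathbb E\,Q_i'(z)=\mathbb E\,Q_i(z)=\mu_i'(z)$.

Each $Q_i'(z)$ is the conditional expectation, given $\mathcal H$, of a function of source $i$ alone. The sources are independent both given $\mathcal H$ and unconditionally. It follows that

$$\mathbb E\prod_iQ_i'(x_i)=\mu'(x).$$

Applying Cauchy–Schwarz to (10), with $|a|\le1$, gives

$$\mu'(x)^2|G(x)|^2\le\mu'(x)\,\mathbb E\prod_i\frac{Q_i(x_i)^2}{Q_i'(x_i)}.$$

Divide by $\mu'(x)$ and sum over $x$ to obtain

$$\mathbb E_{\mu'}|G|^2\le\mathbb E\prod_i\sum_z\frac{Q_i(z)^2}{Q_i'(z)}.\tag{12}$$

Use the identity $Q^2/Q'=Q+(Q-Q')+(Q-Q')^2/Q'$. By (11), $|Q-Q'|/Q'\le(1-c)/c$. Also $1/c\le4/r$, and $\bar r\ge\mathbb E\,e^{-\Xi}$ by domination. With $\gamma=4/\mathbb E\,e^{-\Xi}$, we get

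$$\sum_z\frac{Q(z)^2}{Q'(z)}\le1+\sum_z\frac{|Q(z)-Q'(z)|}{c(z)}\le1+\gamma\sum_z\frac{|\alpha(z)-\beta(z)|}{r(z)}.\tag{13}$$

**Step 3. Only resets before the last visit contribute.** For a deterministic slot $s\le t$, define

$$U_i(s)=\mathbb E\Big[e^{\xi_i(X_i(t))}\,\mathbf 1\{\mathcal R_i,\ \zeta_i\ge t-s\}\ \Big|\ \text{trajectory of }i\text{ through }s\Big].$$

Let $\bar U_i(s)=\mathbb E\,U_i(s)$. Set both quantities to zero at $s=-\infty$.

A reset erases the past. Thus the joint law of $(\zeta_i,X_i(t))$, restricted to $\{\zeta_i<t-s\}$, does not depend on the trajectory through $s$. This part cancels in $\alpha_i-\beta_i$. The triangle inequality on the remaining part gives

$$\sum_z\frac{|\alpha_i(z)-\beta_i(z)|}{r_i(z)}\le U_i(s_i)+\bar U_i(s_i).\tag{14}$$

For $h\ge0$,

$$\bar U_i(t-h)=\mathbb E\big[e^{\xi_i}(e^{-\lambda h}-e^{-2\xi_i})^+\big]\le\mathbb E\big[e^{\Xi}(2\Xi-ph)^+\big]\triangleq e_h.$$

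Here $\xi_i$ stands for $\xi_i(X_i)$. We used $(e^{-\lambda h}-e^{-2\xi})^+\le(2\xi-ph)^+$ and then stochastic domination. Comparing the sum over $h$ with its first term plus an integral gives

$$B\sum_{h\ge0}e_h\le2\,\mathbb E\big[e^\Xi(B\Xi+b\Xi^2)\big].\tag{15}$$

**Step 4. Each visit costs a bounded factor.** Suppose source $i$ is visited in slot $s$ and was last visited in slot $s'<s$, possibly $s'=-\infty$. Split $\{\zeta_i\ge t-s\}$ into $\{\zeta_i\ge t-s'\}$ and $\{t-s\le\zeta_i<t-s'\}$. The contribution of the second event does not depend on the trajectory through $s'$, and it is at most $\bar U_i(s)$. Hence

$$\mathbb E\big[1+\gamma U_i(s)\mid\text{trajectory through }s'\big]\le\big(1+\gamma U_i(s')\big)e^{\gamma e_{t-s}}.$$

The visits in slot $s$ are determined by the history through slot $s-1$. By Proposition 1, the sources are independent given that history. Induction over slots therefore yields

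$$\mathbb E\prod_i\big(1+\gamma U_i(s_i)\big)\le\exp\Big(\gamma B\sum_he_h\Big).$$

The same bound holds on every path for $\prod_i(1+\gamma\bar U_i(s_i))$, since at most $B$ sources share a last visit. Combining (12)–(14) gives

$$\mathbb E_{\mu'}|G|^2\le\exp\Big(2\gamma B\sum_he_h\Big).$$

Now (15) proves (2). ■

### A.3 Proof of Corollary 1

Let $\Lambda=6+\ln A$ and $\eta=\sqrt{L/(25b)}\le1/4$. Take

$$\xi_i(z)=\frac\eta\Lambda\Big(6+\ln\frac1{\mu_i(z)}\Big).$$

The values of probability below $e^{-s}/A$ have total probability at most $e^{-s}$. We may therefore take $\Xi=\eta(1+\mathcal E/6)$, where $\mathcal E$ is a standard exponential variable.

Jensen's inequality gives $\mathbb E\,e^{-\Xi}\ge e^{-7/24}$. For $j=1,2$,

$$\mathbb E[e^\Xi\Xi^j]\le\eta^je^{1/4}\,\mathbb E\,e^{(1/24+1/3)\mathcal E}=\tfrac85e^{1/4}\eta^j.$$

The right side of (2) is thus at most $\exp(50B\eta+50b\eta^2)$. By Markov's inequality, the mass on $\ell>k$ is at most

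$$\exp\big(-\eta k/\Lambda+50B\eta+50b\eta^2\big)\le e^{-4L+2L}.\qquad■$$

### A.4 Short descriptions of a small function

For a vector-valued function $w$, put

$$m(w)=\sum_S\mathbb E\big[|w_S(X)|^2\,\mathbf 1\{\ell(S,X)\le k\}\big].$$

**Lemma 1.** *For every product law $\mu$, $m(w)\le e^{k/2}\|w\|_{4/3}^2$.*

*Proof.* For any vector-valued $F$, write $P=\|\mathsf E_iF\|_4$ and $R=\|\mathsf D_iF\|_4$. Expand $|\mathsf E_iF+\mathsf D_iF|^4$. The term linear in $\mathsf D_iF$ has mean zero, so Hölder's inequality gives

$$\|F\|_4^4\le P^4+6P^2R^2+4PR^3+R^4\le(P^2+4R^2)^2.$$

Applying this to each coordinate in turn yields

$$\|F\|_4^2\le\sum_S4^{|S|}\|F_S\|_4^2.$$

Put $w^S=w_S\mathbf 1\{\ell(S,\cdot)\le k\}$, which depends only on $x_S$, and take $F=\sum_S(w^S)_S$. The projection onto component $S$ is self-adjoint, so $\mathbb E\langle F,w\rangle=m(w)$. Its norm on $L^4$ is at most $2^{|S|}$. Writing $\mu_S$ for the law of $X_S$, we get

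$$\|F\|_4^2\le\sum_S16^{|S|}\|w^S\|_4^2\le\sum_S\sum_{x_S}16^{|S|}\mu_S(x_S)^{1/2}|w^S(x_S)|^2\le e^{k/2}m(w).$$

The last step uses $16^{|S|}\mu_S(x_S)^{-1/2}\le e^{\ell(S,x)/2}$. Hölder's inequality $m(w)\le\|F\|_4\|w\|_{4/3}$ completes the proof. □

By (9),

$$\mathsf D_iu(x)=\mathbb E\Big[a\,d_i(x_i)\prod_{j\ne i}(1+d_j(x_j))\Big].$$

Each factor $1+d_j$ is a probability density, so Proposition 1 gives $\|\mathsf D_iu\|_1\le2\varphi_i$. Also $|\mathsf D_iu|\le2$. Hence $\|\mathsf D_iu\|_{4/3}\le2\varphi_i^{3/4}$, and Lemma 1 gives

$$m(\mathsf D_iu)\le4e^{k/2}\varphi_i^{3/2}.\tag{16}$$

### A.5 Proof of Theorem 2

Put $\varepsilon=e^{-L}=\delta/(2\sigma)$. Under $\pi^J$, the real sources in $J$ and the simulated sources form a system with the original law. The real sources outside $J$ are independent of that system. For each question, the profile of $\pi^J$ is therefore

$$u^J=\mathbb E[u(X)\mid X_J]=\sum_{S\subseteq J}u_S.$$

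By orthogonality,

$$\mathrm{Acc}_t(\pi)-\mathrm{Acc}_t(\pi^J)=\mathbb E_\theta\sum_{S\not\subseteq J}\mathbb E\langle u_S,v_S\rangle.\tag{17}$$

Both $u$ and $v$ depend on $\theta$, while $\varphi_i$ does not.

**Part (a).** Expanding (6) gives

$$g_i=\mathbb E_\theta\sum_{S\ni i}(1-1/k)^{|S|-1}\|v_S\|_2^2\ge0.$$

Since $j(1-1/k)^{j-1}\le k$ for all $j\ge1$, we have $\sum_ig_i\le k\sigma^2$. Thus fewer than $M$ sources exceed the threshold, and

$$\sum_{i\notin J}g_i^2\le k^2\sigma^4/M.$$

Since $(1-1/k)^{k-1}\ge1/e$, we also have

$$\mathbb E_\theta\sum_{S\ni i,\ |S|\le k}\|v_S\|_2^2\le e\,g_i.$$

Split (17) according to whether $\ell(S,X)>k$. By Cauchy–Schwarz and Corollary 1, that part has absolute value at most $\varepsilon\sigma$.

Every remaining term has $|S|\le k$ and contains some $i\notin J$. Cauchy–Schwarz, (16) and Hölder's inequality bound their total by

$$\sum_{i\notin J}2e^{k/4}\varphi_i^{3/4}(e\,g_i)^{1/2}\le2\sqrt e\,e^{k/4}b^{3/4}\Big(\frac{k^2\sigma^4}M\Big)^{1/4}\le\varepsilon\sigma.$$

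The last step uses (5) and $16e^2<120$. The two parts add up to at most $\delta$.

**Part (b).** Fewer than $M$ sources exceed the threshold because $\sum_i\varphi_i\le b$. By Corollary 1 and (16),

$$\|u-u^J\|_2^2\le\varepsilon^2+4e^{k/2}\sum_{i\notin J}\varphi_i^{3/2}\le\varepsilon^2+4e^{k/2}b^{3/2}M^{-1/2}\le2\varepsilon^2.$$

Hence (17) has absolute value at most $\sqrt2\,\varepsilon\sigma\le\delta$. ■

### A.6 Proof of Corollary 3

All constants below depend only on the fixed parameters. It suffices to lose an absolute multiple of $\delta$ and then rescale $\delta$.

**Finding the set.** Estimate every $g_i$ from (6) to within $k\sigma^2/(3M)$. By Hoeffding's inequality, $O(\log N)$ samples per source suffice with probability $0.95$. Let $J$ contain the $3M$ sources with the largest estimates, or all sources if there are fewer.

If a source is omitted, some member of $J$ has weight at most $k\sigma^2/(3M)$. Every omitted source then has weight at most $k\sigma^2/M$, so Theorem 2(a) applies. For policies confined to $J$, the reward can be replaced by $v^J=\mathbb E[v\mid\theta,X_J]$.

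**Bounding the horizon.** Let $T=\lceil3M/(p\delta)\rceil$. Any confined policy has a block of $T$ slots whose mean accuracy is at least its long-run accuracy minus $\delta$.

A policy that starts without copies can imitate this block. It simulates everything before the block. It continues to simulate each source until the first simulated reset inside the block, and uses the real source from that slot onward. The first real visit is reported as a change.

At the switch, the real content has law $\mu_i$ and is independent of the simulation. The spliced system therefore has the correct law. The expected number of slots before all sources have switched is at most $3M/p\le\delta T$, so the imitation loses at most $\delta$. Conversely, by stationarity, repeating a $T$-slot policy with its memory cleared achieves its mean accuracy in the long run.

**Choosing a policy.** There are constantly many deterministic $T$-slot visiting rules on $J$. For each rule and question, the value with optimal answers can be computed from the constant-size table $v^J(\theta,\cdot)$. It is $1$-Lipschitz in that table in the maximum norm.

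A constant number of sampled questions and table entries thus estimates the values of all rules to within $\delta$ with probability $0.95$. Choose the best rule and repeat it. At run time, answer from a sampled table for the current question. Constantly many samples make the further expected loss at most $\delta$. ■

### A.7 Proof of Theorem 3

The condition $pB\le1$ gives $B\le\sqrt b$ and $p\le b^{-1/2}$. The upper bounds follow from Theorem 2(a) and Corollary 2 with $\sigma=1$.

**The instance.** Put $L_0=\ln(1/\delta)$ and $n=\lfloor\sqrt{bL_0}/20\rfloor$. There are $n$ address sources, each uniform on $A$ values. There are also $A^n$ records, each a fair bit, indexed by the addresses. Every source changes only by resets. The correct answer is the record at the current address.

**A content-aware policy.** Number the available visits consecutively across slots. Odd visits cycle through the address sources. Even visits go to the record selected by the address copies held at the start of the slot. Duplicate visits within a slot are skipped. The agent answers with the last record it read.

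Let $d=\lceil2n/B\rceil$ and $t>d$. The last record was read in a slot $s\in\{t-1,t\}$, using address copies read in slots $s-d,\dots,s-1$. Those copies equal the address in slot $t$ with probability at least $q^{n(d+1)}$.

The choice of record depends only on the address sources. Given their trajectories, the answer is correct with probability at least $(1+q)/2$ if the addresses agree, and with probability $1/2$ otherwise. Hence

$$\mathrm{Acc}_t\ge\tfrac12+\tfrac12q^{\,n(d+1)+1}.$$

For large $b$ we have $n\ge1$ and $-\ln q\le2p$. Therefore

$$-\big(n(d+1)+1\big)\ln q\le\frac{4n^2}b+\frac{6n}{\sqrt b}\le0.01L_0+0.3\sqrt{L_0}\le L_0-\ln4,$$

where the last step uses $L_0\ge\ln8$. Thus $\mathrm{OPT}\ge1/2+2\delta$.

**Confined policies.** Suppose a policy visits only $K$ fixed sources. The addressed record is among them with probability at most $K/A^n$. Otherwise its value is independent of all observations. So

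$$\mathrm{Acc}_t\le\frac12+\frac K{2A^n}.\tag{18}$$

**Content-blind policies.** Suppose a content-blind policy has budget $K$. Its randomness and the reset times determine which records have been visited since their latest reset. This set is independent of the current address, and its expected size is at most $K/p$ by Proposition 1. The current value of any other record is independent of all observations. So

$$\mathrm{Acc}_t\le\frac12+\frac K{2pA^n}.$$

**Conclusion.** If $K\le\delta pA^n$, both classes of policies fall more than $\delta$ below $\mathrm{OPT}$. Hence $M_*$ and $B_*$ exceed $\delta pA^n$.

Write $R=\sqrt{bL_0}$. The range of $\delta$ gives $L_0\le R/100\le0.015R\ln A$. For $b\ge b_0$, we have $\ln A+\ln b\le0.01R\ln A$. Since $1/p\le b$,

$$\ln(\delta pA^n)\ge\Big(\frac R{20}-1\Big)\ln A-L_0-\ln b\ge\frac{R\ln A}{40}.\qquad■$$

### A.8 Proof of Proposition 2

Use the instance of Appendix A.7 with $n=\lfloor b/4\rfloor$. In each slot, the agent visits an address source whose copy is stale or missing, if there is one. Otherwise it visits the addressed record and answers correctly.

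Apart from the first visit to each address source, every address visit is charged to a distinct change. Such visits have long-run frequency at most $np\le1/4$, so the accuracy is at least $3/4$.

Notifications reveal no contents, so (18) still holds. Reaching accuracy $5/8$ therefore requires $K\ge A^n/4$. ■
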